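\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LTLFO}{\ensuremath{\mathrm{LTL}^{\mathrm{FO}}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}[1]{\mathit{#1}}

\begin{document}

\title{Deciding trace-length independence for\\ guarded universal safety policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies which first-order temporal policies can be monitored in memory that depends on the size of events but not on their number. We work in the logic \LTLFO{} of Bauer, K\"uster and Vegliach, who left open whether this is decidable. We allow no function or constant symbols, and equality is the only rigid relation.

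We show that the question is decidable for guarded universal safety sentences, with any arity and nesting depth. It is 2ExpSpace-complete, and ExpSpace-complete for fixed width, a measure of the number of variables. For such a sentence, the number of values that a monitor must store is either bounded by a polynomial in the event size or grows like a positive power of the trace length. One monitor construction always stores exactly the values that are needed. Dropping any one of the restrictions ``guarded'', ``universal'' and ``safety'' makes the question undecidable.
\end{abstract}

\section{Introduction}

In runtime verification, a monitor follows a running system and reports when the events seen so far settle whether a specification holds. As the system may run indefinitely, the monitor should be \emph{trace-length independent}: its resources should not increase with the number of events. For propositional LTL a finite automaton achieves this. For first-order specifications it may be impossible, since a policy such as ``no identifier is issued twice'' forces the monitor to remember every identifier.

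Bauer, K\"uster and Vegliach \cite{BKV13} concluded that trace-length independence is a property of the specification itself. They left open whether this property is decidable, and how expensive a decision would be. They also wanted a construction that yields a trace-length independent monitor whenever one exists.

Neither task can be solved by treating obligations one at a time. The sentence
\[
(\G\,\forall x{:}p.\ \G\neg q(x))\ \wedge\ (\G\,\forall y{:}q.\ \bot)
\]
creates a permanent obligation for every $p$-action, and the monitor of \cite{BKV13} keeps all of them. Yet the second conjunct implies the first, so no value needs to be stored. Nor is it enough to look for a loop that adds obligations at a steady rate: we shall meet a policy whose memory grows like $\sqrt n$ on traces of length $n$. For the closely related model of register automata, deciding whether bounded memory suffices is impossible even with one register \cite{CLP22}.

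Our main result solves both tasks for the \emph{guarded universal safety} sentences of \LTLFO, over relational signatures in which only equality is rigid. These sentences include all policies $\G\,\forall\bar x{:}p.\ \beta$ with $\beta$ a quantifier-free safety formula. They also allow nested quantifiers, provided each guard mentions the variables used in its scope. We determine the exact complexity of the decision problem and prove a gap between bounded and polynomially growing memory. The key step is to show that the memory requirement of a sentence is governed by maximum flows in networks built from it. We then show that each of the three restrictions is needed for decidability.

The definitions are in \S\ref{sec:def}. In \S\ref{sec:mon} we identify the values that a monitor must remember and construct a monitor that remembers no others. The decision procedure and its lower bounds are in \S\ref{sec:guarded}, and the undecidability results in \S\ref{sec:undec}. We compare with earlier work in \S\ref{sec:related}. The appendix contains the full proofs.

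\section{\LTLFO---Formal definitions and notation}\label{sec:def}

A signature consists of finitely many relation symbols, possibly nullary, divided into $\mathbf U$-operators and $\mathbf I$-operators. Values are natural numbers and can be compared only for equality. There are no function or constant symbols. A \emph{fact} is an expression $r(\bar a)$ with values $\bar a$. It is an \emph{action} if $r$ is a $\mathbf U$-operator.

An \emph{event} is a finite set of facts, and its \emph{size} is its number of actions. Its other facts give the current interpretation of the $\mathbf I$-operators, which a monitor may query and which may change freely from one event to the next. A \emph{trace} is a sequence of events. It is \emph{$k$-bounded} if all its events have size at most $k$. We write $u$ for finite and $w$ for infinite traces. For a set $A$ of values, $w|A$ keeps only the facts all of whose values lie in $A$. If $w=w|A$, then $w$ is \emph{over} $A$.

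Formulae are built from atoms and equalities by Boolean connectives, LTL operators and quantifiers $\forall\bar y{:}p(\bar z).\ \theta$. Here $p$ is a $\mathbf U$-operator and the variables $\bar y$ occur in $\bar z$. The quantifier ranges over those values of $\bar y$ for which the \emph{guard} $p(\bar z)$ is in the current event. For $\bar y=\bar z$ this is the quantifier $\forall\bar y{:}p$ of \cite{BKV13}, and the general form can be expressed by that one and equality. We write $\W$ for weak until, so that $\G\theta=\theta\W\bot$. The semantics has the following consequence.
\begin{itemize}
\item[$(\star)$] A sentence inspects a fact at position $t$ only if each value of that fact has appeared, at or before $t$, in an action whose operator is used as a guard.
\end{itemize}
In particular, nothing is lost by taking $\mathbf I$-operators to be finite relations.

\begin{definition}
The \emph{universal} formulae are given by
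\[
\varphi ::= \beta\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\varphi\W\beta\mid\forall\bar y{:}p(\bar z).\ \varphi ,
\]
where $\beta$ is quantifier-free. Such a formula is a \emph{safety} formula if every $\beta$ is built from literals, $\top$ and $\bot$ by $\wedge$, $\vee$, $\X$ and $\W$. A formula is \emph{guarded} if every guard contains all variables that are free in the scope of its quantifier.
\end{definition}

The \emph{width} of a quantifier-free formula is $0$. A conjunction takes the maximum of the two widths, and a disjunction their sum. The operators $\X$ and $\W$ preserve the width, and a quantifier adds $|\bar y|$. We use $m\geq1$ for a bound on the width.

The SMS policy of \cite{BKV13} and the benchmark formulae (a) and (b) of that paper are guarded universal safety sentences. So is (c) if its until is made weak, which changes no verdict. Formula (d) has a quantifier to the right of $\W$ and is not covered.

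\begin{lemma}\label{lem:local}
Let $\varphi$ be a universal sentence of width at most $m$.
\begin{enumerate}
\item[(a)] There is a quantifier-free $\psi(x_1,\dots,x_m)$ of linear size such that, for nonempty $V\subseteq\N$ and $w$ over $V$, we have $w\models\varphi$ iff $w\models\psi(\bar a)$ for all $\bar a\in V^m$. In particular, if $w\not\models\varphi$, then $w|A\not\models\varphi$ for some $A$ with $|A|\leq m$.
\item[(b)] Let $w\models\varphi$, $E\subseteq\N$ and $n\leq\infty$. Deleting from the first $n$ events all facts that mention a value in $E$ gives a model of $\varphi$. In particular, $w|A\models\varphi$ for every $A$.
\end{enumerate}
\end{lemma}

The \emph{residual} of $\varphi$ after $u$ is $L_u=\{w\mid uw\models\varphi\}$. The trace $u$ is \emph{bad} if $L_u$ is empty, and \emph{good} if $L_u$ contains all traces. A \emph{complete monitor} is a deterministic algorithm that reads events one by one and reports $\bot$ after bad traces, $\top$ after good traces, and ``?'' otherwise. It must be correct for events of every size.

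\begin{definition}
A monitor is \emph{trace-length independent} if, for some function $f$ and all $k$ and $N\geq2$, it retains at most $f(k)\log N$ bits after any $k$-bounded trace over $\{1,\dots,N\}$. A sentence is trace-length independent if it has such a complete monitor.
\end{definition}

The bound has to refer to the largest event so far, since a monitor for $\forall x{:}p.\ \G\neg q(x)$ must keep the values of the first event.

\begin{definition}
The \emph{independence problem} is the following.

\noindent\textbf{Input:} A sentence $\varphi$.

\noindent\textbf{Question:} Is $\varphi$ trace-length independent?
\end{definition}

\section{Monitoring universal sentences}\label{sec:mon}

\subsection{Relevant values}

A \emph{renaming} is a permutation of $\N$ that moves finitely many values, and $(d\,e)$ is the renaming that exchanges $d$ and $e$. A finite set $R$ \emph{supports} $L_u$ if every renaming that fixes $R$ pointwise maps $L_u$ to itself. By $(\star)$, the values in the guard actions of $u$ form a support.

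We use three standard facts \cite{Pitts13}. There is a least support. It commutes with renamings. If $R$ is a support, $d\in R$ and $e\notin R$, then $d$ is in the least support iff $(d\,e)L_u\neq L_u$.

We call the members of the least support \emph{relevant} after $u$. Let $\rho_\varphi(k,n)$ be the largest number of relevant values after a $k$-bounded trace of length at most $n$.

\begin{lemma}\label{lem:lower}
Let $\varphi$ be a universal safety sentence and $r=\rho_\varphi(k,n)$. For all large $N$, every complete monitor reaches at least $\binom Nr$ memory states on the $k$-bounded traces over $\{1,\dots,N\}$ of length at most $n$.
\end{lemma}

Thus a monitor needs about $r\log N$ bits, the space taken by $r$ values.

\subsection{Monitor construction}

Take $\psi$ from Lemma~\ref{lem:local} and regard it as a propositional formula over its atoms. Its language is $\omega$-regular and so has finitely many left quotients. Write $w[\bar a]$ for the sequence of truth values of these atoms along $w$ under $\bar a$.

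A \emph{table} over a finite set $R$ assigns a set $T(\bar a)$ of quotients to each $\bar a\in\N^m$, in a way that is invariant under the renamings fixing $R$ pointwise. It can be stored in $O((|R|+1)^m)$ bits. Its language is
\[
L(T)=\{w\mid w[\bar a]\in S\text{ for all }\bar a\in\N^m\text{ and }S\in T(\bar a)\}.
\]

\noindent\textbf{Algorithm O} (\emph{Optimal monitor}). The algorithm takes a universal sentence. It maintains a set $R$ and a table $T$ over $R$ with $L(T)=L_u$.
\begin{description}
\item[O1.] [Initialise.] Set $R=\emptyset$, and let each $T(\bar a)$ contain only the language of $\psi$.
\item[O2.] [Read.] Wait for an event $\sigma$. Add the values of its actions to $R$, and replace $\sigma$ by $\sigma|R$.
\item[O3.] [Advance.] Replace each $S\in T(\bar a)$ by its quotient by the letter $\sigma[\bar a]$.
\item[O4.] [Forget.] For each $d\in R$ in turn, test whether $(d\,e)L(T)=L(T)$ for some $e\notin R$. If so, remove $d$ from $R$ and replace each $T(\bar a)$ by $\bigcup_\pi T(\pi\bar a)$, where $\pi$ ranges over the renamings that fix the new $R$ pointwise.
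\item[O5.] [Report.] Print $\bot$ if $L(T)$ is empty, $\top$ if it contains all traces, and ``?'' otherwise. Go to O2.
\end{description}

\begin{theorem}\label{thm:monitor}
For every universal sentence $\varphi$, Algorithm~O is a complete monitor. It retains exactly the relevant values and, if there are $r$ of them, $O((r+1)^m)$ further bits. If $\varphi$ is a universal safety sentence, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is trace-length independent;
\item $\sup_n\rho_\varphi(k,n)$ is finite for every $k$;
\item Algorithm~O is trace-length independent for $\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}[Idea]
By Lemma~\ref{lem:local}, the tests in O4 and O5 need only consider traces over $R$ and $m+1$ further values. The equivalence then follows from Lemma~\ref{lem:lower}.
\end{proof}

The number of operations per event depends only on $\varphi$ and $|R|$, so it is bounded whenever the memory is. We do not claim that the tests are cheap.

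\section{Complexity of independence in the guarded case}\label{sec:guarded}

Fix a guarded universal safety sentence $\varphi$ of width at most $m$. We first remove the nesting of quantifiers. For each subformula $\chi=\forall\bar y{:}p(\bar z).\ \theta$, with free variables $\bar x$, take a new $\mathbf I$-operator $h_\chi$. For any formula $\eta$, let $\eta^h$ result from replacing each maximal quantified subformula $\chi$ by $h_\chi(\bar x)$. Put
\[
\Psi=\varphi^h\wedge\bigwedge_\chi\G\,\forall\bar z{:}p(\bar z).\ (\neg h_\chi(\bar x)\vee\theta^h).
\]
Since $\varphi$ is guarded, $\Psi$ is a sentence. It is universal and has width at most $m$.

\begin{lemma}\label{lem:glue}
\begin{enumerate}
\item[(a)] The models of $\varphi$ are exactly the models of $\Psi$ with their $h$-facts removed.
\item[(b)] Let $C,P_0,\dots,P_b$ be pairwise disjoint, and let $w_i\models\Psi$ be over $C\cup P_i$. If all $w_i|C$ are equal, then the position-wise union of the $w_i$ satisfies $\Psi$.
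\end{enumerate}
\end{lemma}

Now let $C$ and $P\neq\emptyset$ be disjoint sets with $|C|+|P|=m$. Up to renaming there are $m$ choices. Write an event over $C\cup P$ as a pair $(\gamma,\lambda)$, where the \emph{core letter} $\gamma$ holds the facts over $C$ and the \emph{row letter} $\lambda$ holds the rest. Traces are written as pairs in the same way.

Over $C\cup P$, our sentences are propositional LTL formulae by Lemma~\ref{lem:local}(a). Let $\cA$ and $\cB$ be B\"uchi automata for $\Psi$ and $\neg\varphi$, where $\cB$ ignores $h$-facts. Facts that occur in neither propositional formula are omitted from all letters.

\begin{definition}
The finite automaton $\cN_{C,P}$ has states $(q_1,q_2,q_3)$. On reading $(\gamma,\lambda)$, it runs $\cA$ on $(\gamma,\lambda)$ in the first component, $\cB$ on $(\gamma,\lambda)$ in the second, and $\cA$ on $(\gamma,\emptyset)$ in the third. A state is initial if its components are. It is final if there are infinite words $z,y,y'$ such that
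\begin{itemize}
\item $\cA$ accepts $(z,y)$ from $q_1$,
\item $\cB$ accepts $(z,y')$ from $q_2$, and
\item $\cA$ accepts $(z,y')$ from $q_3$.
\end{itemize}
\end{definition}

Informally, the values in $P$ still have a legal future $y$. Their past forbids a future $y'$ that would be legal for values without a past.

\begin{definition}
A \emph{bundle} of \emph{size} $b$ consists of a core word $g$ and rows $l_1,\dots,l_b$ of the same length such that $\cN_{C,P}$ accepts every $(g,l_i)$. Its \emph{load} is the largest number of rows that contain an action at any one position.
\end{definition}

\begin{lemma}\label{lem:bundle}
There is a constant $c$, depending only on $\varphi$, with the following properties.
\begin{enumerate}
\item[(a)] If there is a bundle of size $b$, load $\kappa$ and length $n$, then $\rho_\varphi(c(\kappa+1),n)\geq b/c$.
\item[(b)] If $b\geq1$ and $\rho_\varphi(k,n)\geq c\,b^m$, then for some $C,P$ there is a bundle of size $b$ and load at most $k$.
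\end{enumerate}
\end{lemma}
\begin{proof}[Idea]
For (a), glue the rows together by Lemma~\ref{lem:glue}. For (b), each relevant value has a witness on $m$ values. Many witnesses contain a sunflower, whose petals become the rows.
\end{proof}

Bundles are flows in the following sense. An instance of the \emph{sequential flow problem} \cite{CFO21} has a finite set $Q$, a source and a target in $Q$, and finitely many capacity matrices $Q\times Q\to\N\cup\{\infty\}$. A sequence of $n$ matrices defines a layered network on $Q\times\{0,\dots,n\}$. Its \emph{value} is the maximum flow from the source in layer $0$ to the target in layer $n$. Gimbert, Mascle and Totzke \cite{GMT25} proved that one can decide in polynomial space whether the supremum of these values, over all sequences, is finite.

\begin{theorem}\label{thm:main}
For a guarded universal safety sentence $\varphi$ of width at most $m$, exactly one of the following holds.
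\begin{enumerate}
\item $\rho_\varphi(k,n)=O(k^m)$ uniformly in $n$, and $\varphi$ is trace-length independent.
\item $\rho_\varphi(k,n)=\Omega(n^\varepsilon)$ for some $k$ and $\varepsilon>0$, and $\varphi$ is not trace-length independent.
\end{enumerate}
Which case holds is decidable in 2ExpSpace, and in ExpSpace for fixed $m$.
\end{theorem}
\begin{proof}[Idea]
Each core letter gives a capacity matrix on the states of $\cN_{C,P}$. A transition has capacity $1$ if it needs an action in the row, and capacity $\infty$ if it does not.
\end{proof}

\begin{example}
Sublinear growth occurs in case 2. Consider
\[
\G\,\forall x{:}p.\ \bigl(\op{tick}\wedge\G(\op{tick}\to\X(\neg\op{tick}\W(\neg\op{tick}\wedge q(x))))\bigr),
\]
where all symbols are $\mathbf U$-operators. Values are admitted only at ticks and must then be renewed between any two ticks. Unless the trace is bad, the relevant values are exactly the admitted ones. For fixed $k\geq2$, admitting $r$ values takes $\Theta(r^2)$ events, so $\rho_\varphi(k,n)=\Theta(\sqrt n)$.
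\end{example}

\begin{example}
In case 1, the width cannot be replaced by the quantifier depth, which is the exponent proposed in \cite{BKV13}. Consider, again with $\mathbf U$-operators only,
\[
\G\,\forall(x,y){:}q.\ \bigl(b(x)\wedge\X((\neg b(x)\wedge\neg s(y))\W\neg p(x))\bigr).
\]
An obligation for $(x,y)$ stays open only while $p(x)$ is in every event. In a trace that is not bad, at most $k$ values $x$ have open obligations from before the last event. For each of them, these obligations stem from a single event. So $O(k^2)$ values are relevant. Introducing $j$ values $x$ one after another, each with $j$ private values $y$, attains this order.
\end{example}

\begin{theorem}\label{thm:hard}
The independence problem for guarded universal safety sentences is 2ExpSpace-complete. For each fixed bound $m\geq1$ on the width, it is ExpSpace-complete.
\end{theorem}
\begin{proof}[Idea]
A universal sentence cannot demand that any value exists. However, if there are many values and few can act at once, it can force them to spread over all tape cells of a Turing machine. The number of values can then grow without bound iff the machine accepts.
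\end{proof}

Some monitors solve the word problem instead: after each event they report whether the finite trace so far satisfies $\varphi$. For them the safety restriction is unnecessary.

\begin{corollary}\label{cor:word}
It is decidable whether the word problem of a given guarded universal sentence has a trace-length independent monitor.
\end{corollary}

\section{Complexity of independence in the neighbouring cases}\label{sec:undec}

We now drop each of the three restrictions while keeping the other two.

\begin{theorem}\label{thm:undec}
The independence problem is undecidable for each of the following classes.
\begin{enumerate}
\item[(i)] Universal safety sentences of width two, not necessarily guarded. This holds even if we are promised that $\rho_\varphi(k,n)=O(k)$ or $\rho_\varphi(1,n)=n$.
\item[(ii)] Guarded sentences of the safety grammar extended by existential quantifiers.
\item[(iii)] Guarded universal sentences with a single quantifier, not necessarily safety.
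\end{enumerate}
\end{theorem}
\begin{proof}[Idea]
We reduce from the domino problem. Values are columns of a tiling and positions are rows. In (i) and (iii) we cannot say which values are neighbouring columns. We therefore require that, whenever a value serves as a column, every later value related to it serves as its neighbour for part of that time.
\end{proof}

Theorem~\ref{thm:monitor} still applies to class (i). For these sentences we can build a monitor that is bounded whenever possible, but we cannot decide whether it is bounded.

\section{Related work}\label{sec:related}

The question studied here comes from \cite{BKV13}. Its journal version \cite{BKV15} adds a categorisation of monitorable languages related to growth. We are not aware of an earlier decision procedure for trace-length independence in a comparable class of first-order sentences.

The closest result is due to Clemente, Lasota and Pi\'orkowski \cite{CLP22}. They ask whether a nondeterministic one-register automaton has a deterministic equivalent. This is decidable if the number of registers of the equivalent is given, and undecidable otherwise. In Theorem~\ref{thm:main} no bound is given, and the number of variables is arbitrary. The settings differ because each position of their words carries exactly one value, whereas our models are closed under deleting values and gluing traces.

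Chomicki and Niwi\'nski \cite{CN95} decide the prefix problem for universal temporal constraints by reduction to propositional LTL, and the tests in Algorithm~O follow that idea. Its tables are a form of parametric trace slicing \cite{RC12}. Garbage collection and leak analyses for parametric monitors were developed in \cite{ATM07,JMGR11}, where they rely on the lifetimes of program objects. Our relevant values are the memorable values of Benedikt, Ley and Puppis \cite{BLP10}.

Calvanese et al.\ \cite{CDMP22} study monitoring when quantification is limited to objects that persist along the trace. Our sentences may refer to values long after their last occurrence. Gianola, Montali and Winkler \cite{GMW26} identify classes of data-aware properties whose monitoring task is solvable, which is a different question from ours.

Guardedness is due to Andr\'eka, N\'emeti and van Benthem \cite{ANB98}, and $\Psi$ is a temporal version of the usual normal form for guarded formulae \cite{Gr99}. Sequential flows were introduced by Colcombet, Fijalkow and Ohlmann \cite{CFO21} for population control. We use the algorithm of \cite{GMT25} unchanged; what we add is the correspondence in Lemma~\ref{lem:bundle}. Large families of pairwise compatible rows, as in Theorem~\ref{thm:undec}(i), also underlie the tiling problems of \cite{BCC14} and the clique question of \cite{BFM23}.

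\section{Conclusions}

For guarded universal safety policies one can decide, before deployment, whether a monitor must grow with the trace. If it need not, Algorithm~O stores only polynomially many values in the event size. Table~\ref{tab} collects the complexity results.

\begin{table}
\centering
\caption{The independence problem, for relational signatures in which only equality is rigid.}\label{tab}
\begin{tabular}{|l|l|}
\hline
\textbf{Sentences} & \textbf{Complexity}\\\hline
Guarded universal safety, fixed width & ExpSpace-complete\\
Guarded universal safety & 2ExpSpace-complete\\
Universal safety & Undecidable\\
Guarded safety, with $\exists$ & Undecidable\\
Guarded universal & Undecidable\\\hline
\end{tabular}
\end{table}

We have not treated function symbols or rigid relations such as an order. We also leave open the case of equality-free one-variable safety sentences with both quantifiers, and whether the best exponent $\varepsilon$ in Theorem~\ref{thm:main} can be computed.

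\appendix
\section{Detailed proofs}

\noindent\textbf{Lemma~\ref{lem:local}.} Universal sentences have a prenex form and are preserved by deletion.

\begin{proof}
(a) Replace $\forall\bar y{:}p(\bar z).\ \theta$ by $\forall\bar y\,(\neg p(\bar z)\vee\theta)$, with an ordinary quantifier over $V$, and move the quantifiers outwards. They commute with $\X$. They commute with the left argument of $\theta\W\beta$, because the positions at which $\theta$ is required depend only on $\beta$. Conjuncts can share quantified variables, while those of disjuncts are renamed apart. The number of variables needed is therefore the width. If $\psi(\bar a)$ fails on $w$, it also fails on the restriction of $w$ to the values $\bar a$.

(b) Let $w^-$ be the new trace. We show by induction that a subformula which holds in $w$ at position $t$ also holds there in $w^-$, provided that $t\geq n$ or the valuation avoids $E$. This proviso is preserved when $t$ increases. Under it, a quantifier-free formula inspects no deleted fact. The connectives of the grammar are monotone. Finally, an action of $w^-$ at $t$ is an action of $w$, and it avoids $E$ if $t<n$. So the induction hypothesis applies to the scope of a quantifier. \qed
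\end{proof}

\noindent\textbf{Lemma~\ref{lem:lower}.} A complete monitor needs $\binom Nr$ states for $r$ relevant values.

\begin{proof}
Let $u$ attain $\rho_\varphi(k,n)$, and let $N$ be at least the number of values mentioned in $u$. Every $r$-subset of $\{1,\dots,N\}$ is the least support of the residual after some renamed copy of $u$ over $\{1,\dots,N\}$. This gives $\binom Nr$ different residuals.

Suppose that $w\in L_{u_1}\setminus L_{u_2}$. Some $\psi(\bar a)$ fails on $u_2w$. As $\psi$ is built from literals by $\wedge,\vee,\X,\W$, this failure is caused by a finite prefix \cite{Si94}. So $u_2v$ is bad for some prefix $v$ of $w$, while $u_1v$ is not. The monitor must therefore be in different states after $u_1$ and $u_2$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:monitor}.} Algorithm~O is complete and retains exactly the relevant values.

\begin{proof}
\emph{The invariant.} After O1 we have $L(T)=L_u$ by Lemma~\ref{lem:local}(a). As $R$ supports $L(T)$, we can rename the values of $u$ outside $R$ without changing $L_u$.

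For O2, rename these values so that they do not appear in $\sigma$. Every fact discarded from $\sigma$ then mentions a value that has appeared in no action. By $(\star)$, discarding it does not change $L_{u\sigma}$.

Step O3 computes the quotient of $L(T)$ by $\sigma$. The result is a table over $R$, because $\sigma$ is now over $R$.

In O4, a value is removed iff it is not relevant, so the new $R$ is still a support. The new table accepts $w$ iff the old one accepts $\pi w$ for all $\pi$ fixing the new $R$ pointwise. Hence its language is unchanged.

\emph{The tests.} We claim that $w\in L_u$ implies $w|A\in L_u$ whenever $A\supseteq R$. Take two renamed copies of $u$ with residual $L_u$ whose sets of values $V_1,V_2$ intersect only within $R$. By Lemma~\ref{lem:local}(b), $L_u$ is closed under restriction to $A\cup V_1$ and to $A\cup V_2$. Applying both restrictions proves the claim.

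Emptiness can therefore be tested on traces over $R$. Next, if a trace is outside $L(T)$, a single tuple $\bar a$ is responsible, and restricting the trace to any set containing $\bar a$ keeps it outside. So universality can be tested over $R$ and $m$ further values. Finally, if $w\in L(T)$ and $(d\,e)w\notin L(T)$ because of $\bar a$, then both statements remain true after restricting $w$ to $R\cup\{e\}\cup\bar a$. By symmetry, the values outside $R$ can be taken from a fixed set of size $m+1$. Over a fixed finite set of values, $L(T)$ is an effectively given $\omega$-regular language. So all tests are decidable.

\emph{The equivalence.} Statement 1 implies 2 by Lemma~\ref{lem:lower}, since $\log\binom Nr/\log N$ tends to $r$. Statement 2 implies 3 by the size of $R$ and $T$. Statement 3 implies 1 by definition. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:glue}.} The models of $\Psi$ project onto those of $\varphi$ and can be glued.

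\begin{proof}
(a) Given $w\models\varphi$, add $h_\chi(\bar a)$ at position $t$ if $\chi(\bar a)$ holds there and all values of $\bar a$ have appeared in actions up to $t$. The $h$-facts that $\Psi$ inspects then agree with the subformulae they replace, so $\Psi$ holds.

Conversely, quantified subformulae occur only positively. By induction on their nesting, in a model of $\Psi$ the fact $h_\chi(\bar a)$ at $t$ implies that $\chi(\bar a)$ holds at $t$. Hence $\varphi^h$ implies $\varphi$.

(b) The union restricted to $C\cup P_i$ is $w_i$. The conjunct $\varphi^h$ inspects only nullary facts, on which all $w_i$ agree. Every action of the union belongs to some $w_i$. The quantifier-free formula required for this action inspects only facts over its values, and so has the same truth value as in $w_i$. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:bundle}.} Bundles yield relevant values, and conversely.

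\begin{proof}
(a) Let $Q$ be the state set of $\cN_{C,P}$. At least $b/|Q|$ rows, say $l_1,\dots,l_j$, have accepting runs that end in the same state. Fix words $z,y,y'$ showing that this state is final. Take pairwise disjoint copies $P_0,\dots,P_j$ of $P$ outside $C$, and write $l[P_i]$ for a row renamed to $P_i$. Form the position-wise unions
\[
\hat u=g\cup\bigcup_{i=1}^j l_i[P_i],\qquad
\hat w=z\cup y'[P_0]\cup\bigcup_{i=1}^j y[P_i].
\]
The restriction of $\hat u\hat w$ to $C\cup P_i$ satisfies $\Psi$. For $i\geq1$ this follows from the first component of $\cN_{C,P}$, and for $i=0$ from the third. Let $u,w$ result from removing the $h$-facts. By Lemma~\ref{lem:glue}, $w\in L_u$.

For $i\geq1$, let $\pi_i$ exchange the copies $P_0$ and $P_i$. Apart from $h$-facts, the restriction of $u\,(\pi_iw)$ to $C\cup P_i$ is a copy of $(gz,l_iy')$. This violates $\varphi$ by the second component. By Lemma~\ref{lem:local}(b), $\pi_iw\notin L_u$. Hence $\pi_i$ moves a relevant value. No value of $P_0$ appears in $u$, so that value lies in $P_i$.

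Thus $u$ has at least $j$ relevant values. The actions of each of its events come from one core letter and at most $\kappa$ row letters, each of constant size.

(b) Let $u$ be $k$-bounded with $r$ relevant values. Let $V$ be the set of values mentioned in $u$, and fix $e\notin V$.

\emph{Small witnesses.} For each relevant $d$, choose $w_d\in L_u$ such that $w_d'=(d\,e)w_d$ is not in $L_u$. By Lemma~\ref{lem:local}(a), there is a set $A_d$ of at most $m$ values with $(uw_d')|A_d\not\models\varphi$.

We claim that $d\in A_d$. Let $u^-$ be $u$ without the facts that mention $d$. By Lemma~\ref{lem:local}(b), $u^-w_d\models\varphi$. Applying $(d\,e)$ gives $u^-w_d'\models\varphi$. If $d\notin A_d$, then $(uw_d')|A_d$ is a restriction of this model, a contradiction.

\emph{A sunflower.} Put $B_d=A_d\cap V$. Since $d\in B_d$, each such set arises from at most $m$ values $d$. Hence there are at least $r/m^2$ distinct sets $B_d$ of a common size $s\leq m$, and we keep one index $d$ for each.

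By the sunflower lemma \cite{ER60}, among more than $s!\,(j-1)^s$ sets of size $s$ there are $j$ whose pairwise intersections all equal one set $C$. Take $j=Kb+m$, where $K$ bounds the number of sets of states of $\cB$ for every size of $C$. This is possible if $r\geq c\,b^m$ for a suitable $c$. Discard the at most $m$ indices that lie in $C$. At least $Kb$ indices remain, with pairwise disjoint sets $B_d\setminus C$, each containing its index $d$.

Extend $A_d\setminus C$ by values outside $V$ to a set $P_d$ of size $m-|C|$. Identify each $P_d$ with one set $P$ by a fixed bijection. The trace $u|(C\cup P_d)$ then leads $\cB$ to some set of states. Keep $b$ indices for which this set is the same, and let $d_0$ be one of them.

\emph{The bundle.} By Lemma~\ref{lem:glue}(a), $uw_{d_0}$ extends to a model $\hat u\hat w$ of $\Psi$. Define words by
\[
\hat u|(C\cup P_d)=(g,l_d),\quad
\hat w|(C\cup P_d)=(z,y_d),\quad
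((d_0\,e)\hat w)|(C\cup P_{d_0})=(z,y').
\]
The core words $g$ and $z$ do not depend on $d$. The last trace also has core $z$, because $d_0,e\notin C$. We check the three conditions for acceptance of $(g,l_d)$.
\begin{itemize}
\item $(gz,l_dy_d)$ satisfies $\Psi$, being a restriction of $\hat u\hat w$.
\item $(gz,l_{d_0}y')$ violates $\varphi$, because its restriction to $A_{d_0}$ does. The prefixes $(g,l_d)$ and $(g,l_{d_0})$ lead $\cB$ to the same states, so $\cB$ accepts $(gz,l_dy')$ too.
\item By Lemma~\ref{lem:local}(b) for $\Psi$, with $E=\N\setminus C$ and $n=|u|$, the trace $g\hat w$ satisfies $\Psi$. Apply $(d_0\,e)$, which fixes $g$, and restrict to $C\cup P_{d_0}$. This shows that $(gz,\emptyset^{|u|}y')$ satisfies $\Psi$.
\end{itemize}
So the rows $l_d$ form a bundle. An action in $l_d$ is over $B_d$ and mentions a value of $B_d\setminus C$. It therefore belongs to no other row, and the load is at most $k$. \qed
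\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.} Memory is $O(k^m)$ or $\Omega(n^\varepsilon)$, and one can decide which.

\begin{proof}
Fix $C,P$ and let $Q$ be the state set of $\cN_{C,P}$. For a core letter $\gamma$, define a capacity matrix $a_\gamma$ as follows. Set $a_\gamma(q,q')=\infty$ if there is a transition from $q$ to $q'$ on some $(\gamma,\lambda)$ where $\lambda$ has no action. Otherwise set it to $1$ if there is a transition on some $(\gamma,\lambda)$, and to $0$ if there is none. We obtain one flow instance for each choice of $C,P$, an initial state as source and a final state as target.

Suppose that all instances have values at most $F$. In a bundle of size $b$ and load at most $k$, where $k\geq1$, at least $b/|Q|^2$ rows have accepting runs with the same first and last state. Send $1/k$ units of flow along each of these runs. An edge of capacity $1$ is used by at most $k$ runs, so the flow is feasible. Hence $b\leq|Q|^2Fk$, and Lemma~\ref{lem:bundle}(b) gives $\rho_\varphi(k,n)=O(k^m)$.

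Suppose instead that some instance has no finite bound. For each $b$, an integral flow of value $b$ decomposes into $b$ paths. Label their edges by row letters, using action-free letters on edges of infinite capacity. This is a bundle of size $b$ and load at most $|Q|^2$.

If the paths occupy the same multiset of states in two layers, cut out the part between these layers and reconnect the paths. This does not increase the load. So we may assume length at most $(b+1)^{|Q|}$. Lemma~\ref{lem:bundle}(a) now gives $\rho_\varphi(k,n)=\Omega(n^{1/|Q|})$ for $k=c(|Q|^2+1)$.

Theorem~\ref{thm:monitor} gives the statements about trace-length independence.

The propositional versions of $\varphi$ and $\Psi$ have size $m^m|\varphi|^{O(1)}$. The automata and their alphabets are exponential in this size, and final states are found by B\"uchi emptiness tests on products. Applying the polynomial-space algorithm of \cite{GMT25} to each instance gives both upper bounds. \qed
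\end{proof}

\noindent\textbf{Theorem~\ref{thm:hard}.} The upper bounds are tight.

\begin{proof}
Given a deterministic Turing machine $M$ and a number $n$ in unary, consider whether $M$ accepts the blank tape within $D$ cells. This is ExpSpace-complete for $D=2^n$ and 2ExpSpace-complete for $D=2^{2^n}$. We assume that the initial state is not accepting. We construct a sentence that is trace-length independent iff $M$ does not accept. This suffices, as both classes are closed under complement.

\emph{The protocol.} Each event carries at most one \emph{symbol}, a nullary action that is $\op{tick}$, $\op{call}$, $\op{ret}$ or a transition of $M$. An action $\op{new}(x)$ is allowed only with $\op{tick}$ and makes $x$ a \emph{token}. From the next event on, each token runs a deterministic checker, and the sentence says that no checker ever rejects.

A checker holds a \emph{depth} $j\in\{0,\dots,D+1\}$ and a \emph{level} $\ell\in\{0,\dots,D\}$. It also holds a state of $M$, a head position and the content of one cell. It starts with $j=1$ and $\ell=0$. A token with $\ell=0$ is \emph{free}. The checker ignores events without a symbol, and otherwise acts as follows, rejecting if a requirement fails.
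\begin{itemize}
\item $\op{tick}$ requires $j=0$ and sets $j=1$.
\item $\op{call}$ requires $1\leq j\leq D$. If the token is free and the action $\op{park}(x)$ is present, set $\ell=j$. Then increase $j$. If now $j=D+1$, reset the state and head position to their initial values and make the stored cell blank.
\item $\op{ret}$ requires $1\leq j\leq D$ and $\ell\neq0$. If $\ell=j$, set $\ell=0$. Then decrease $j$.
\item A transition of $M$ requires $j=D+1$. It must start in the stored state and keep the head within $1,\dots,D$. If the head is at $\ell$, it must read the stored cell content, which it then overwrites. The state and head position are updated. If the new state is accepting, set $j=D$.
\end{itemize}
All checkers agree on the depth and, at depth $D+1$, on the state and head position.

A \emph{frame} of depth $j$ starts when the depth rises to $j$, and is \emph{completed} when it next falls below $j$. A \emph{round} is a frame of depth $1$. A token that is not free at the start of a frame keeps its level throughout the frame. A token that is free at the start is free again on completion.

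\emph{If $M$ accepts.} Complete a frame of depth $j\leq D$ recursively. For each token that is free at its start, issue a $\op{call}$ at which just that token parks, and complete the resulting subframe. Then issue $\op{ret}$. At depth $D+1$, issue the accepting computation.

Adding one token per round gives arbitrarily many tokens with bounded event size. After a round, continue with complete rounds forever, adding no tokens. Exchanging a value of a token with an unused value in this continuation deprives the token of its $\op{park}$ actions, and its checker rejects. So the values of all tokens are relevant, and the sentence is not trace-length independent.

\emph{If $M$ does not accept.} Suppose that a $k$-bounded round with at least $kD$ tokens is completed, where $k\geq1$. We show by induction on $j\leq D+1$ that there is a completed frame of depth $j$ at whose start
\begin{itemize}
\item each of the levels $1,\dots,j-1$ is held by some token, and
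\item at least $k(D+1-j)$ tokens are free.
\end{itemize}
For $j=1$ this is the round. Given such a frame with $j\leq D$, some token is free at its start and none is free just before its $\op{ret}$. So some token takes level $j$ at one of the frame's own calls. At the first such call at most $k$ tokens park, and its subframe is as required.

In the resulting frame of depth $D+1$, every cell is checked by some token. The frame is therefore an accepting computation of $M$, a contradiction.

Hence every completed $k$-bounded round has fewer than $kD$ tokens, and a $k$-bounded trace that is not bad has fewer than $kD+k$. In both encodings below, guard actions of such a trace mention only values of tokens. By $(\star)$ and Theorem~\ref{thm:monitor}, the sentence is trace-length independent.

\emph{Encoding for $D=2^n$.} The checker has polynomially many bits, which we represent by unary $\mathbf I$-operators. Comparing, increasing and decreasing binary numbers take Boolean formulae of polynomial size. So a non-rejecting step is described by a polynomial-size formula $\op{Step}(x)$ built from literals by $\wedge$, $\vee$ and $\X$. Apart from the propositional condition on symbols, the sentence is
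\[
\G\,\forall x{:}\op{new}.\ \bigl(\op{tick}\wedge\X(\op{Init}(x)\wedge\G\,\op{Step}(x))\bigr),
\]
which has width one.

\emph{Encoding for $D=2^{2^n}$.} The checker is now a Turing machine of polynomial size on $2^{n'}$ cells, with $n'=O(n)$ and end markers in the outermost cells. It makes one move per event, and rejects if a symbol arrives while it is busy. In the traces built above we insert enough events without symbols.

A token is now a pair of distinct values, with actions $\op{new}(x,y)$ and $\op{park}(x,y)$. Its cell addresses are the tuples in $\{x,y\}^{n'}$, read as binary numbers. Cell contents, including the checker's head and state, are given by $\mathbf I$-operators with arguments $x,y$ and an address. We use the conjuncts
\begin{align*}
&\G\,\forall(x,y){:}\op{new}.\ \bigl(x\neq y\wedge\op{tick}\wedge\op{win}(x,y,\bar0,\bar1,\bar2)\bigr),\\
&\G\,\forall(x,y,\bar a,\bar b,\bar c){:}\op{win}.\ \bigl(\op{new}(x,y)\wedge\op{Next}\wedge\X(\op{Init}\wedge\G\,\op{Step})\bigr).
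\end{align*}
Here $\op{Next}$ says that all entries of $\bar a,\bar b,\bar c$ are $x$ or $y$, and that $\op{win}(x,y,\bar b,\bar c,\bar c+1)$ holds unless $\bar c$ is the last address. It has one case for each position of the lowest zero in $\bar c$. So the creation of a token forces a $\op{win}$-action for every three consecutive addresses.

The formula $\op{Init}$ fixes the initial contents of the three cells. The formula $\op{Step}$ determines the next content of the middle cell, preserves end markers and excludes rejection. Any further $\op{win}$-actions only add constraints. The sentence is guarded and has polynomial size. The event size needed to create a token depends only on $M$ and $n$. \qed
\end{proof}

\noindent\textbf{Corollary~\ref{cor:word}.} Independence is decidable for word-problem monitors of guarded universal sentences.

\begin{proof}
Put the quantifier-free parts of $\varphi$ in negation normal form for finite traces, using strong next, weak next, $\U$ and $\W$. With a new nullary action $\op{end}$, translate these four operators throughout $\varphi$ as
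\[
\X(\neg\op{end}\wedge\alpha),\quad
\X(\op{end}\vee\alpha),\quad
(\neg\op{end}\wedge\alpha)\W(\neg\op{end}\wedge\beta),\quad
\alpha\W(\op{end}\vee\beta).
\]
Let $\varphi'$ be the disjunction of the result with $\op{end}$ and $\G\neg\op{end}$. This is a guarded universal safety sentence. It fails iff $\op{end}$ occurs and the part before its first occurrence is nonempty and violates $\varphi$.

For nonempty $u$ without $\op{end}$, the residual of $\varphi'$ thus has the same supports as the set of finite traces $\{v\mid uv\models\varphi\}$. After $\op{end}$, no value is relevant. If $\rho_{\varphi'}(k,\cdot)$ is unbounded for some $k$, the count in Lemma~\ref{lem:lower} excludes a trace-length independent monitor for the word problem. Otherwise Algorithm~O for $\varphi'$ provides one: to obtain a verdict, feed $\op{end}$ to a copy of its state. Theorem~\ref{thm:main} decides which case holds. \qed
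\end{proof}

\noindent\textbf{Theorem~\ref{thm:undec}.} Each of the three restrictions is needed.

\begin{proof}
It is undecidable whether a finite set of tiles with horizontal and vertical matching relations tiles the plane \cite{Be66}. By compactness, it does so iff it tiles every finite square.

Take a unary $\mathbf I$-operator $\op{on}$, and one for each tile. Let $\op{Col}(x)$ say that $x$ carries exactly one tile and that, if $\op{on}(x)$ holds now and next, its present and next tiles match vertically. Let $H(x,y)$ say that the present tiles of $x$ and $y$ match horizontally. Put
\begin{align*}
\op{Start}(x)&=\neg\op{on}(x)\wedge\X\,\op{on}(x),\\
\op{Child}(x,y)&=\op{on}(x)\wedge\op{Start}(y)\wedge\X\bigl((\op{on}(x)\wedge H(x,y))\W\neg\op{on}(y)\bigr),\\
\op{Nest}(x,y)&=\op{Start}(x)\to\X\bigl(\op{on}(x)\W\op{Child}(x,y)\bigr).
\end{align*}
After pushing negations inwards, these are safety formulae. A \emph{stay} of $d$ is a maximal interval on which $\op{on}(d)$ holds.

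\smallskip
\emph{Claim A.} Suppose that $\op{Col}(d_i)$ for $i\leq2s$ and $\op{Nest}(d_i,d_{i+1})$ for $i<2s$ hold from position $t$ on, and that $d_1$ has a finite stay beginning after $t$. Then an $s\times s$ square can be tiled.

Call this stay $I_1$. Given a finite stay $I_i$ of $d_i$ beginning after $t$, the formula $\op{Nest}$ yields a stay $I_{i+1}\subsetneq I_i$ of $d_{i+1}$ throughout which $H(d_i,d_{i+1})$ holds. Hence $|I_s|>s$. The tiles of $d_1,\dots,d_s$ on $I_s$ form a correctly tiled rectangle.

\smallskip
\emph{Claim B.} If the plane has a tiling $\tau$, then for distinct $d_1,\dots,d_n$ there is an infinite trace without actions such that
\begin{itemize}
\item every $\op{Col}(d_i)$, and every $\op{Nest}(d_i,d_j)$ with $i<j$, holds at all positions,
\item every $d_i$ has infinitely many stays, and
\item no value is on at position $0$, nor at infinitely many later positions.
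\end{itemize}

Consider the finite tree of increasing sequences over $\{1,\dots,n\}$. Traverse it depth-first from the root, one edge per step, and repeat forever. If the sequence at time $t$ is $i_1,\dots,i_h$, let each $d_{i_a}$ be on and carry the tile $\tau(a,t)$. The other $d_i$ are off and carry any one tile. During a stay of $d_i$ its place in the sequence is constant, and each $j>i$ is at some time appended directly after $i$. This proves the claim.

\smallskip
(i) Let $\varphi_1=\G\neg\op{end}\vee\bigl(\alpha\wedge\G(\op{end}\to\G\,\forall x{:}\op{new}.\ \bot)\bigr)$, where
\begin{align*}
\alpha=\G\,\forall x{:}\op{new}.\ \Bigl(&\G\bigl(\op{Col}(x)\wedge(\op{end}\to\neg\op{on}(x))\bigr)\ \wedge\\
&\X\G\,\forall y{:}\op{new}.\ \bigl(\G\,\op{Nest}(x,y)\wedge(\neg\op{end}\W(\neg\op{end}\wedge\op{Start}(x)))\bigr)\Bigr).
\end{align*}

Suppose that the plane can be tiled. Let $u$ consist of $n$ events with the actions $\op{new}(d_1),\dots,\op{new}(d_n)$, in which each $d_i$ is off and carries one tile. Continue with the trace of Claim~B, adding $\op{end}$ at a position where all values are off and each has had a stay. This satisfies $\varphi_1$. Exchanging $d_i$ with an unused value in the continuation violates $\op{Col}(d_i)$. Hence $\rho_{\varphi_1}(1,n)=n$.

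Suppose that no $s\times s$ square can be tiled. Consider a model in which $\op{end}$ occurs and values $d_1,\dots,d_{2s}$ appear in $\op{new}$-actions at strictly increasing positions. These positions precede the first $\op{end}$. The requirement for the pair $(d_1,d_{2s})$ gives a stay of $d_1$ that begins after all of them and finishes before $\op{end}$. This contradicts Claim~A.

So if $u$ has $\op{new}$-actions at $2s$ or more positions, its residual is empty or consists of the traces without $\op{end}$, and no value is relevant. Otherwise, by $(\star)$, a $k$-bounded $u$ has at most $2sk$ relevant values.

\smallskip
(ii) Let $\varphi_2$ be the conjunction of $\exists x{:}\op{new}.\ \top$, of $\G\,\forall x{:}q.\ \X\G\neg q(x)$, and of
\[
\G\,\forall x{:}\op{new}.\ \Bigl(\G(\op{on}(x)\wedge\op{Col}(x))\wedge\X\,\exists y{:}\op{edge}(x,y).\ (\op{new}(y)\wedge\G H(x,y))\Bigr).
\]
A model yields values $d_0,d_1,\dots$ whose tiles correctly cover $\{(i,t)\mid t>i\}$, and hence arbitrarily large squares. So if the plane cannot be tiled, the monitor that always prints $\bot$ is complete.

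A tiling, on the other hand, gives a $2$-bounded model without $q$-actions, with one value for each column. Add $q$-actions for $r$ distinct values to its first $r$ events, one per event. Continuing along the model with a further action $q(d)$ is bad iff $d$ is among these values. A complete monitor therefore needs $\binom Nr$ states on $3$-bounded traces, for every $r$ and all large $N$.

\smallskip
(iii) With $\mathbf U$-operators $a,\op{go},\op{pick},\op{edge}$, put
\begin{align*}
\op{Before}(x,y)&=\neg\op{pick}(y)\U\bigl(\op{pick}(x)\wedge\neg\op{pick}(y)\wedge\F\,\op{pick}(y)\bigr),\\
\op{Pair}(x,y)&=\G\F\,\op{Start}(x)\wedge\F\G\bigl(\op{Col}(x)\wedge\op{Col}(y)\wedge\op{Nest}(x,y)\bigr),\\
\beta(x,y)&=\neg\op{go}\W\bigl(\op{go}\wedge(\op{Before}(x,y)\to\op{Pair}(x,y))\bigr),\\
\varphi_3&=\G\F a\wedge\bigl((\forall(x,y){:}\op{edge}.\ \beta(x,y))\W\op{go}\bigr).
\end{align*}
Call an edge \emph{active} if it is announced before the first $\op{go}$ and satisfies $\op{Before}$ at that position. The active edges form a finite acyclic graph. The sentence demands $\G\F a$, and $\op{Pair}$ for every active edge. The truth of $\op{Pair}$ does not depend on any finite prefix. No trace is good, because of $\G\F a$.

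If the plane can be tiled, no trace is bad either. To see this, continue without $\op{go}$ or $\op{pick}$, keep $a$ true, and apply Claim~B to a topological order of the active graph. So the monitor that always prints ``?'' is complete.

If no $s\times s$ square can be tiled, then by Claim~A no trace satisfies $\op{Pair}$ along a directed path with $2s$ vertices. Let $j\geq2$ be the least number of vertices for which this is impossible. For a set $S$ of $r$ pairs of distinct values, let $u_S$ announce these pairs as edges, one per event.

Given two different sets $S,S'$ of this kind, choose $(d_1,d_2)\in S\setminus S'$ and unused values $d_3,\dots,d_j$. Continue by announcing the edges $(d_i,d_{i+1})$ for $2\leq i<j$, then $\op{go}$, and then $\op{pick}(d_1),\dots,\op{pick}(d_j)$ in successive events. After $u_S$, a path with $j$ vertices is active, so the trace is bad. After $u_{S'}$, if nothing more is picked, only the path $d_2,\dots,d_j$ is active, so the trace is not bad.

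A complete monitor therefore needs $\binom{N(N-1)}{r}$ states on $1$-bounded traces, for every $r$, and is not trace-length independent. \qed
\end{proof}

\end{document}
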